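\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\calg}{\mathcal{G}}
\newcommand{\calt}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{An Efficient Additive Approximation Scheme for the Weighted Nash Social Welfare Maximization with Identical Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider dividing indivisible goods among $n$ agents who share one additive valuation and have arbitrary positive weights summing to one. The aim is to maximize the Nash social welfare, the weighted geometric mean of the valuations. For equal weights, Inoue and Kobayashi achieved an additive error $\ve v_{\max}$ in $(nm/\ve)^{O(1/\ve)}$ time, where $m$ is the number of goods and $v_{\max}$ is the largest utility of a good. We achieve an additive error $\ve w_{\max}v_{\max}$ for arbitrary weights, where $w_{\max}$ is the largest weight. The running time is a doubly exponential function of $\poly(1/\ve)$ times a fixed polynomial in the input length. For equal weights the error is $\ve v_{\max}/n$, which is $n$ times smaller than before, whereas the error $v_{\max}/n^{1+\eta}$ is NP-hard to achieve for every fixed $\eta>0$. The algorithm rounds a mixed integer program by repeatedly averaging goods, in such a way that the losses form a convergent series.
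\end{abstract}

\section{Introduction}

\subsection{Weighted Nash Social Welfare Maximization}

This paper concerns the division of indivisible goods among agents who agree on the utility of every good but may have different entitlements. Let $\cala=\{1,\dots,n\}$ be the agents and $\calg=\{1,\dots,m\}$ the goods. Agent $i$ has a \emph{weight} $w_i>0$, where $\sum_i w_i=1$, and good $j$ has a \emph{utility} $v_j>0$. We write $v(S)=\sum_{j\in S}v_j$ for $S\subseteq\calg$. An \emph{allocation} $\pi=(\pi_1,\dots,\pi_n)$ partitions $\calg$ among the agents, and its \emph{Nash social welfare} is
\[
f(\pi)=\prod_{i\in\cala}v(\pi_i)^{w_i}.
\]

\noindent\fbox{\parbox{0.97\textwidth}{
\textsc{Weighted Identical Additive NSW}\\
\textbf{Input:} Agents $\cala$ with rational weights $w_i>0$ summing to one, and goods $\calg$ with rational utilities $v_j>0$.\\
\textbf{Output:} An allocation $\pi$ for which $f(\pi)$ is as large as possible.}}
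\medskip

The objective is attractive because its maximizers are both efficient and fair. With equal weights they are Pareto optimal and envy-free up to one good~\cite{CKM}, and with arbitrary weights they satisfy a weaker, weighted form of the latter property~\cite{CISZ}.

For an instance $I$, we denote the encoding length by $|I|$ and the optimal value by $\OPT$. We also set $v_{\max}=\max_j v_j$ and $w_{\max}=\max_i w_i$.

\subsection{Our Contribution: Approximation Algorithm}

The problem is strongly NP-hard already for equal weights. For that case, Nguyen and Rothe~\cite{NR} gave a polynomial-time approximation scheme (PTAS). Inoue and Kobayashi~\cite{IK} sharpened the guarantee to $f(\pi)\ge\OPT-\ve v_{\max}$, with running time $(nm/\ve)^{O(1/\ve)}$. For arbitrary weights, Garg, Husi\'c, Murhekar, and V\'egh~\cite{GHMV} gave a PTAS with running time $m^{O(1/\ve^2)}$.

We strengthen the theorem of Inoue and Kobayashi in three respects: the weights are arbitrary, the error shrinks by the factor $w_{\max}$, and the degree of the polynomial no longer depends on $\ve$.

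\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given an instance $I$ of \textsc{Weighted Identical Additive NSW} and $0<\ve\le1$, finds in $2^{2^{\poly(1/\ve)}}|I|^{O(1)}$ time an allocation $\pi$ with
\[
f(\pi)\ge\OPT-\ve\,w_{\max}\min\{v_{\max},\OPT\}.
\]
\end{theorem}

In particular, the algorithm is an efficient PTAS in the multiplicative sense. To our knowledge, neither an efficient PTAS nor an additive scheme was known for arbitrary weights. The dependence on $\ve$ is large, but it is single exponential if one only asks for the guarantee of~\cite{IK}.

\begin{corollary}\label{cor:equal}
Suppose that all weights are equal, and let $0<\ve\le1$.
\begin{enumerate}
\item[(a)] The additive error $\ve v_{\max}/n$ can be achieved in $2^{2^{\poly(1/\ve)}}|I|^{O(1)}$ time.
\item[(b)] The additive error $\ve v_{\max}$ can be achieved in $(2/\ve)^{O(1/\ve)}|I|^{O(1)}$ time, and in $|I|^{O(1)}$ time if $n\ge1/\ve$.
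\end{enumerate}
\end{corollary}

The power of $n$ in (a) is best possible, and the running time cannot be polynomial in $1/\ve$.

\begin{proposition}\label{prop:hard}
Assume $\mathrm{P}\ne\mathrm{NP}$ and fix $\eta>0$. Even for equal weights, the additive error $v_{\max}/n^{1+\eta}$ cannot be achieved in $\poly(|I|)$ time, and the additive error $\ve v_{\max}/n$ cannot be achieved in $\poly(|I|,1/\ve)$ time.
\end{proposition}

\subsection{Related Work: Additive Schemes and Rounding}

Additive approximation schemes were introduced by Buchem, Rohwedder, Vredeveld, and Wiese~\cite{BRVW}, whose load balancing algorithm is the subroutine of~\cite{IK}. Jansen, Ohnesorge, and Schumacher~\cite{JOS} recently obtained the running time $2^{2^{O(1/\ve)}}|I|^{O(1)}$ for makespan, machine covering, and envy on identical machines. These schemes allow an error of $\ve$ times the largest job on \emph{each} machine. Theorem~\ref{thm:main} instead requires a bound on the \emph{sum} of the losses over all agents.

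The work closest to ours in technique is that of Chen, Tao, and Verschae~\cite{CTV} on $\ell_q$-norm load balancing. They observed that grouping similar jobs costs only a second-order term. They also adapted the bin packing algorithm of Karmarkar and Karp~\cite{KK} to obtain the ratio $1+\ve$ in fully polynomial time on $\Omega(\ve^{-1}\log^2(1/\ve))$ machines. We use both the second-order principle and the Karmarkar--Karp idea of alternating between grouping and passing to a vertex.

Our last step is the rounding of Shmoys and Tardos~\cite{ST}. Feng and Li~\cite{FL}, building on~\cite{BKV}, showed that it loses a factor of at most $e^{1/e}$ against the configuration LP of the weighted Nash social welfare. Lemma~\ref{lem:round} refines this bound for bundles made of small goods. Its truncation of utilities at a water level is borrowed from the spending-restricted relaxation~\cite{CG}; see also~\cite{FHL}. Finally, like Jansen~\cite{Jansen}, we start from a relaxation with few integer variables, which we solve by the following result.

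\begin{theorem}[Lenstra~\cite{Lenstra}; see also Kannan~\cite{Kannan}]\label{thm:lenstra}
A mixed integer linear program of encoding length $L$ with $d$ integer variables and any number of continuous variables can be solved in $2^{\poly(d)}L^{O(1)}$ time.
\end{theorem}

\subsection{Technical Highlights}

After rescaling, the task is to maximize $\sum_i u_i\ln v(\pi_i)$ within a total error $O(\ve)$, where all utilities are at most one and $u_i$ is proportional to $w_i$. A relaxation gives each agent a distribution over bundles, and we have to turn these distributions into an allocation.

The first difficulty is that the error must not grow with $n$. We partition the goods in the bundles into $N$ clusters, replace each good by the mean of its cluster, and move to a vertex, where at most $N$ agents remain undecided. Then we repeat with coarser clusters. Call $b=u_iv_j/v(S)$ the price of good $j$ in a bundle $S$ of agent $i$. The key fact is that if the single number $\ln b+\ln v_j$ varies by at most $\delta$ in each cluster, then the loss is at most $\delta^2$ per unit of weight (Lemma~\ref{lem:average}). No optimality or monotonicity assumption is needed. As a result, the losses of the rounds form a geometric series.

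The second difficulty is that the weights may lie on arbitrarily many scales. We treat each scale $U$ separately. For small $U$ the loss is $O(U^{1/8})$, although the valuations may differ by a factor $e^{\Theta(1/U)}$. For large $U$ we split agents into smaller ones and lose $O(U^{-1/22})$. Both bounds are summable over the scales. Only the boundedly many medium scales need integer variables.

Section~\ref{sec:description} presents the algorithm, and Section~\ref{sec:analysis} bounds its error and proves the results stated above.

\section{Description of the Algorithm}\label{sec:description}

Throughout, hidden constants are absolute. We say that some numbers \emph{vary by} $\delta$ if they lie in a common interval of length $\delta$.

\subsection{Preprocessing}

Sort the input so that $w_1\ge\dots\ge w_n$ and $v_1\ge\dots\ge v_m$. If $m<n$, then $\OPT=0$. If $m=n$, then giving good $i$ to agent $i$ is optimal by the rearrangement inequality. We therefore assume $m>n$.

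For $r\in\{1,\dots,n\}$ and $\Lambda\in\{1,\dots,m-r+1\}$, the \emph{normalized instance} $I(r,\Lambda)$ has agents $r,\dots,n$ with weights $u_i=\Lambda w_i/w_r$ and goods $r,\dots,m$, whose utilities are divided by $v_r$. Its objective is
\[
\Phi(\pi)=\sum_i u_i\ln v(\pi_i).
\]
Let $\overline L(u)=8\max\{1,u\}$. Let $\underline L(u)=u/8$ for $u\ge1$ and $\underline L(u)=2^{-\lceil3/u\rceil}$ for $u<1$. A normalized instance is \emph{regular} if it has an optimal allocation $\pi^*$ with
\begin{equation}\label{eq:regular}
\underline L(u_i)\le v(\pi^*_i)\le\overline L(u_i)\quad\text{for every agent }i.
\end{equation}

\begin{lemma}\label{lem:pre}
There is a pair $(r,\Lambda)$ such that $I(r,\Lambda)$ is regular, $\OPT\le2\Lambda v_{\max}$, and some optimal allocation of $I$ gives $\{i\}$ to each agent $i<r$.
\end{lemma}

\begin{proof}
By the rearrangement inequality, $I$ has an optimal allocation whose valuations satisfy $L_1\ge\dots\ge L_n>0$. Let $r$ be the first agent with at least two goods. Each earlier agent has one good of utility at least $L_r$, and all other goods have utility at most $L_r$. After exchanging goods of equal utility, each agent $i<r$ thus has good $i$. Put $\Lambda=\lfloor L_r/v_r\rfloor$. Then $1\le\Lambda\le m-r+1$ and $\OPT\le L_1\le\max\{v_{\max},L_r\}\le2\Lambda v_{\max}$.

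The rest of the allocation is optimal for $I(r,\Lambda)$. In the normalized units we have $1\le u_r\le L_r\le2u_r$. Let $i'$ be an agent with at least two goods, and let $z\le\min\{1,L_{i'}/2\}$ be the smallest utility among them. Moving this good to another agent $i$ does not increase $\Phi$. Together with the concavity of $\ln$, this gives
\[
z\,u_i\ln(1+1/L_i)\le u_i\ln(1+z/L_i)\le-u_{i'}\ln(1-z/L_{i'})\le2z\,u_{i'}/L_{i'}.
\]
Hence $u_i\ln(1+1/L_i)\le2u_{i'}/L_{i'}$, which also holds trivially for $i=i'$.

Taking $i'=r$ yields $L_i\ge1/(e^{2/u_i}-1)\ge\underline L(u_i)$. Taking $i=r$ yields $2u_{i'}/L_{i'}\ge u_r/(2L_r)\ge1/4$, that is, $L_{i'}\le8u_{i'}$. An agent with one good has valuation at most one, so (\ref{eq:regular}) holds.
\end{proof}

The algorithm tries all pairs $(r,\Lambda)$. Except when we return to $I$, the symbols $n$, $m$, $\calg$, and $v_j$ now refer to a normalized instance. Thus $v_j\le1$ and $\sum_iu_i\le m^2$.

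\subsection{Pieces and Plans}

The algorithm works with fractional substitutes for goods. A \emph{piece} $p=(x,V)$ consists of a \emph{content} $x\in\mathbb{R}_{\ge0}^{\calg}$ and a \emph{value} $V=V_p>0$. Sums and nonnegative linear combinations of pieces are taken in both components. The \emph{mean} of a random piece $(x,V)$ is the piece $(\E x,\exp\E\ln V)$.

Let $\psi(z)=z$ for $0\le z\le1$ and $\psi(z)=1+\ln z$ for $z\ge1$. A piece is \emph{solid} if $\sum_jx_j=1$ and $\ln V\le\sum_jx_j\ln v_j$. It has \emph{grain} $g>0$ if
\[
\sum_jx_j\,\psi(v_j/h)\ge\frac Vg\,\psi(g/h)\quad\text{for all }h>0,
\]
and it is \emph{$k$-fine} if it has grain $V/k$. Intuitively, a solid piece is a lottery over single goods, and a $k$-fine piece is nearly as useful as $k$ goods of utility $V/k$.

\begin{lemma}\label{lem:pieces}
\begin{enumerate}
\item[(a)] A solid piece is $1$-fine. A $1$-fine piece satisfies $\sum_jx_jv_j\ge V$.
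\item[(b)] A piece with grain $g$ has every larger grain. A nonzero nonnegative linear combination of pieces with grain $g$ has grain $g$. In particular, a sum of $1$-fine pieces is $1$-fine.
\item[(c)] A mean of solid pieces is solid, and a mean of $k$-fine pieces is $k$-fine.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $t\mapsto\psi(e^t)$ is increasing and convex, since its derivative is $\min\{e^t,1\}$. Jensen's inequality therefore gives the first claim of (a) and the second claim of (c). The second claim of (a) follows by taking $h$ large. For (b), note that $\psi(g/h)/g$ is nonincreasing in $g$ and that the grain condition is linear in $(x,V)$. Solidity is linear in $(x,\ln V)$, which gives the first claim of (c).
\end{proof}

Every piece that we keep is $1$-fine. Its \emph{defect} $\gamma_p$ is the smallest applicable number among the following: $0$ if $p$ is solid, $1/k$ if $p$ is $k$-fine for a positive integer $k$, and $1/V_p^2$ if $V_p\ge2$.

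A \emph{package} $P$ is a nonempty list of pieces, and $(x(P),V(P))$ denotes their sum. A \emph{bundle} is a nonempty set of goods. We regard it as a package with one solid piece of value $v_j$ for each of its goods $j$, the content being the $j$th unit vector.

A \emph{plan} $y$ for a set of agents gives each agent $i$ a random package $P_i$ with finite support. We put
\[
x(y)=\sum_i\E\,x(P_i),\qquad\Phi(y)=\sum_iu_i\,\E\ln V(P_i).
\]
Different occurrences of a piece in a plan count as different pieces. If $p$ lies in a package $P$ of agent $i$, its \emph{mass} $y_p$ is the probability of $P$, and its \emph{price} is $b_p=u_iV_p/V(P)$. If the values $V_p$ in $P$ are replaced by any $V'_p>0$, then concavity gives
\begin{equation}\label{eq:jensen}
u_i\ln\sum_{p\in P}V'_p-u_i\ln V(P)\ge\sum_{p\in P}b_p\ln\frac{V'_p}{V_p}.
\end{equation}

An agent is \emph{settled} if she has only one package. Let $D(y)=\sum b_p\gamma_p$, where the sum is over the pieces of the settled agents. We say that $y'$ \emph{settles $y$ at cost $c$} if all agents are settled in $y'$, $x(y')\le x(y)$, and $\Phi(y')-D(y')\ge\Phi(y)-c$.

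\subsection{Basic Operations}

\paragraph{\textsc{Collapse}.}
To collapse agent $i$, give her the single piece that is the mean of $(x(P_i),V(P_i))$. This settles her and changes neither $x(y)$ nor $\Phi(y)$. The new piece is $1$-fine by Lemma~\ref{lem:pieces}.

\paragraph{\textsc{Average}.}
The input is a plan together with a partition of its pieces into \emph{clusters}. First, replace every piece by the mean of its cluster, with probabilities proportional to the masses. Second, reoptimize the probabilities of the packages: maximize $\Phi$ subject to the constraints that each agent has a probability distribution and that each cluster keeps its total mass. Take an optimal vertex of this linear program, and discard the packages of probability zero.

\paragraph{\textsc{Compress}.}
Algorithm~\ref{alg:compress} repeats \textsc{Average} with increasingly coarse clusters. Some pieces of the input may carry \emph{colors}. A piece created in Line~\ref{line:melt} is labeled \emph{fluid} and has no color. Pieces keep their labels and colors when they are averaged, so the non-fluid pieces stay solid.

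\begin{algorithm}[H]
\caption{\textsc{Compress}$(y,K,\kappa)$}\label{alg:compress}
\begin{algorithmic}[1]
\Require a plan $y$ for $n'$ agents whose packages are bundles, an integer $K\ge2$, and $0<\kappa\le1$
\State Declare all agents active.
\For{$k=2^sK$ with $s=\lceil\log_2n'\rceil,\dots,1,0$}
\For{each package $P$ of an active agent}
\State Replace the fluid piece and the uncolored pieces with $V_p<k^{-16}V(P)$, if any, by their sum.\label{line:melt}
\State Delete this new fluid piece if its value is less than $k^{-8}V(P)$.\label{line:delete}
\EndFor
\State Cluster the pieces of the active agents by label, color, $\lfloor k^2\kappa\ln V_p\rfloor$, and $\lfloor k^4(\ln b_p+\kappa\ln V_p)\rfloor$.\label{line:cluster}
\State Apply \textsc{Average} to the active agents, and declare the settled ones inactive.
\EndFor
\State \Return the resulting plan
\end{algorithmic}
\end{algorithm}

\paragraph{\textsc{Round}.}
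The input is a plan with $x(y)\le\mathbf1$ in which all agents are settled. For each piece, list the goods by nonincreasing utility and cut the content into consecutive \emph{slots} of total amount one, the last slot possibly having less. This defines a fractional matching between slots and goods. Write it as a convex combination of polynomially many matchings. Each matching gives an allocation once the unmatched goods are assigned arbitrarily. Return the best of these allocations.

\subsection{Relaxation}

Let $M=\Theta(\ve^{-22})$ be a power of two that exceeds a sufficiently large absolute constant. Put $K_0=M^2$ and $\rho=2^{-K_0^7}$. Agent $i$ is \emph{light} if $u_i\le1/M$, \emph{heavy} if $u_i>M$, and \emph{medium} otherwise. The medium agents form one \emph{group}. The other agents are divided into groups with weights in $(U/2,U]$, where $U$ is an integer power of two.

For a bundle $S$ with largest utility $z$, round each utility in $S$ up to a multiple of $\rho z/m^3$, and let $\tilde v(S)$ be the sum. Then
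\begin{equation}\label{eq:tilde}
0\le\ln\tilde v(S)-\ln v(S)\le\rho/m^2.
\end{equation}
A pair $(i,S)$ is \emph{admissible} if $\underline L(u_i)\le\tilde v(S)\le2\overline L(u_i)$. A good $j\in S$ is \emph{large} in $S$ if $v_j\ge K_0^{-8}\tilde v(S)$. The \emph{profile} of $S$ is the multiset of the integers $\lfloor K_0^4\ln v_j\rfloor$ over its large goods. For a medium agent $i$, the \emph{type} of $(i,S)$ is
\[
\bigl(\lfloor\rho^{-1}\ln u_i\rfloor,\ \lfloor\rho^{-1}\ln\tilde v(S)\rfloor,\ \text{the profile of }S\bigr).
\]

Suppose that $i$ is medium and $(i,S)$ is admissible. Then $|\ln v(S)|=O(M)$, and $S$ has at most $K_0^8$ large goods, each with $-4M\le\ln v_j\le0$. Hence there are at most $(K_0^8+1)^{K_0^5}\le2^{K_0^6}$ possible profiles and $2^{\poly(M)}$ possible types.

For a set $\calt$ of possible types, the following program has a variable $y_{i,S}\ge0$ for each admissible pair, except for the pairs of medium agents whose types are outside $\calt$:
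\begin{align*}
\mathrm{MILP}(\calt):\qquad\text{maximize}\quad&\textstyle\sum_{i,S}y_{i,S}\,u_i\ln\tilde v(S)\\
\text{subject to}\quad&\textstyle\sum_Sy_{i,S}=1&&\text{for each agent }i,\\
&\textstyle\sum_i\sum_{S\ni j}y_{i,S}\le1&&\text{for each good }j,\\
&\textstyle\sum_{(i,S)\text{ of type }\tau}y_{i,S}\in\mathbb Z&&\text{for each }\tau\in\calt.
\end{align*}
A feasible solution is a plan $y$ with $x(y)\le\mathbf1$ whose packages are bundles.

\subsection{Main Procedure}

We settle the restriction of $y$ to each group by one of three subroutines.

\paragraph{\textsc{Light}.}
For a light group with weights in $(U/2,U]$, apply \textsc{Compress} with $K=\lceil U^{-1/8}\rceil$ and $\kappa=U$. Then collapse the unsettled agents.

\paragraph{\textsc{Heavy}.}
For a heavy group with weights in $(U/2,U]$, put $Q=\lceil U^{1/22}\rceil$ and $q=Q^2$.
\begin{enumerate}
\item[H1.] Order each bundle $S$ arbitrarily, and let $R=\lfloor v(S)/q\rfloor$. Cut $S$ into $R$ \emph{parts}, the $t$th cut being made after the first prefix of utility at least $t\,v(S)/R$. Replace the pieces of each part by their sum.
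\item[H2.] For $N=2^s\lceil U/Q\rceil$ with $s=\lceil\log_2n\rceil,\dots,0$, apply \textsc{Average} to the unsettled agents. The clusters are obtained by dividing the range of $\ln b_p+q\ln V_p$ into $N$ equal intervals. Each piece is the mean of a random part, whose distribution we record.
\item[H3.] For each piece $p$ of a settled agent, create a \emph{subagent} of weight $b_p$. Give it the random part recorded for $p$, viewed again as a bundle. Apply \textsc{Compress} to the plan of all the subagents with $K=Q^3$ and $\kappa=1$, and collapse the unsettled subagents.
\item[H4.] Replace the package of each settled agent by the concatenation of the packages of her subagents. Then collapse every agent who is unsettled or has a collapsed subagent.
\end{enumerate}

\paragraph{\textsc{Medium}.}
For the medium group, proceed as follows.
\begin{enumerate}
\item[M1.] For each type, sort its pairs $(i,S)$ by $u_i$ and cut their integral total mass into consecutive \emph{portions} of mass one. A portion $c$ is a distribution over pairs; let $\lambda_c=\E_c\ln v(S)$. The masses $z_{ci}$ of the agents in the portions form a doubly stochastic matrix. In its support, find a perfect matching that maximizes $\sum u_i\lambda_c$. Give each agent the random bundle of her portion. Now all pairs of one agent have the same type.
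\item[M2.] In each bundle, give each piece $p$ that is a large good the color $(\lfloor K_0^4\ln V_p\rfloor,\lfloor K_0^4\ln b_p\rfloor)$. Apply \textsc{Compress} with $K=K_0$ and $\kappa=1$.
\item[M3.] Give each unsettled agent one package, built from her random package $P$ as follows. Sort the colored pieces of $P$ by the first coordinate of their colors. The sequence of these coordinates is her profile, so it is not random. For each $t$, include the mean of the $t$th colored piece. If there are uncolored pieces, let $(x_0,V_0)$ be the expectation, in both components, of their sum in $P$. Let $g$ be the maximum, over all her uncolored pieces, of $V_p/K_0^8$ for the fluid ones and $V_p$ for the others. Include $(x_0,V_0)$ if $V_0\ge g$.
\end{enumerate}

\begin{algorithm}[H]
\caption{\textsc{MainProcedure}}
\begin{algorithmic}[1]
\Require a normalized instance
\For{each set $\calt$ of possible types for which $\mathrm{MILP}(\calt)$ is feasible}
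\State Compute an optimal solution $y$ of $\mathrm{MILP}(\calt)$.
\State Apply \textsc{Light}, \textsc{Medium}, or \textsc{Heavy} to each group.
\State Apply \textsc{Round} to the union of the resulting plans.
\EndFor
\State \Return the best allocation found, or any allocation if none was found
\end{algorithmic}
\end{algorithm}

The complete algorithm, \textsc{MaxWeightedNSW}, runs \textsc{MainProcedure} on every $I(r,\Lambda)$, extends each result by giving good $i$ to agent $i$ for $i<r$, and returns the extension with the largest value of $f$.

\begin{proposition}\label{prop:time}
\textsc{MaxWeightedNSW} can be implemented in $2^{2^{\poly(1/\ve)}}|I|^{O(1)}$ time.
\end{proposition}

\begin{proof}
We first write $\mathrm{MILP}(\calt)$ compactly. Fix an agent, the first good of $S$, and an admissible value of $\tilde v(S)$; there are $\poly(m/\rho)$ choices. For each choice, build an acyclic network that scans the goods in order and takes or skips each of them. A node records the position, the rounded utility taken so far, and, for a medium agent, the profile so far. The paths that end with the prescribed value and an allowed type correspond to the allowed bundles. The last node determines the type and the objective coefficient.

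Sending one unit of flow through the networks of each agent turns $\mathrm{MILP}(\calt)$ into a program of size $2^{\poly(M)}|I|^{O(1)}$ with $2^{\poly(M)}$ integer variables. We solve it by Theorem~\ref{thm:lenstra} and recover $y$ by path decomposition. There are $2^{2^{\poly(M)}}$ sets $\calt$ and at most $nm$ pairs $(r,\Lambda)$.

All other steps take time polynomial in the size of $y$ and of the instance, since only nonempty clusters are stored. Probabilities and contents are kept as exact rationals. The constraint matrix in \textsc{Average} has integer entries of at most $m$, so each call adds only polynomially many bits to their common denominators.

Logarithms and the values of means are computed to polynomially many bits. Values are rounded down, which preserves solidity and fineness. This at most doubles the width of each classification interval and changes objective values by an exponentially small amount. It affects only the hidden constants below, and so we ignore it from now on.
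\end{proof}

\section{Analysis of Approximation Performance}\label{sec:analysis}

We analyze the basic operations first, then the three subroutines, and finally the complete algorithm.

\subsection{Approximation Performance of the Basic Operations}

The following lemma explains the definition of the defect.

\begin{lemma}\label{lem:round}
If all agents are settled in $y$ and $x(y)\le\mathbf1$, then \textsc{Round} returns an allocation $\pi$ with $\Phi(\pi)\ge\Phi(y)-D(y)$.
\end{lemma}

\begin{proof}
Draw a matching from the convex combination. Let $X$ be the set of goods matched to the slots of a piece $p=(x,V)$. By (\ref{eq:jensen}), it suffices to show that $\E\ln v(X)\ge\ln V-\gamma_p$.

We have $\Pr[j\in X]=x_j$, and a slot of amount one is always matched. For every nondecreasing $\phi\colon[0,1]\to[0,1]$,
\begin{equation}\label{eq:range}
\text{the possible values of }\textstyle\sum_{j\in X}\phi(v_j)\text{ vary by }1.
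\end{equation}
Indeed, the goods were sorted, so the contributions of the slots range over subintervals of $[0,1]$ with disjoint interiors. Here the last slot contributes $0$ if it is unmatched.

If $p$ is solid, then $X$ is a single good and $\E\ln v(X)=\sum_jx_j\ln v_j\ge\ln V$.

Suppose that $V\ge2$. Then $\mu=\E v(X)\ge V$ by Lemma~\ref{lem:pieces}(a), and $|v(X)-\mu|\le1$ by (\ref{eq:range}). Since $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, we obtain $\E\ln v(X)\ge\ln\mu-1/\mu^2\ge\ln V-1/V^2$.

Suppose finally that $p$ is $k$-fine for a positive integer $k$. Letting $h\to0$ in the definition shows that $\sum_jx_j\ge k$. We can therefore fix $h>0$ with $\sum_jx_j\min\{1,v_j/h\}=k$. Put
\[
H=\{j: v_j>h\},\qquad Z=\sum_{j\in X}\min\{1,v_j/h\},\qquad Y=\sum_{j\in X\cap H}\ln(v_j/h),\qquad\theta=\min\{1,Z/k\}.
\]
Since $\sum_{j\in H}x_j\le k$, the goods of $H$ occur only in the first $k$ slots, and so $|X\cap H|\le k$. Apply the AM--GM inequality to the numbers $v_j/h$ for $j\in X\cap H$, padded with ones to $k$ numbers. This gives
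\[
\frac{v(X)}h=Z+\sum_{j\in X\cap H}\Bigl(\frac{v_j}h-1\Bigr)\ge Z+k(e^{Y/k}-1)\ge k\theta e^{Y/k}.
\]
On the other hand, $\E Z=k$ and
\[
\E Z+\E Y=\sum_jx_j\psi(v_j/h)\ge k\,\psi\Bigl(\frac V{kh}\Bigr)\ge k+k\ln\frac V{kh}.
\]
Combining the two displays, we obtain $\E\ln v(X)\ge\ln V+\E\ln\theta$.

By (\ref{eq:range}) and $\E Z=k$, the smallest possible value of $Z$ is $k-1+\alpha$ for some $\alpha\in(0,1]$, and $Z\le k+\alpha$. The function $\ln\theta$ is concave in $Z$, so it lies above its chord over this interval. Hence
\[
\E\ln\theta\ge\alpha\ln\Bigl(1-\frac{1-\alpha}k\Bigr)\ge\frac{\alpha\ln\alpha}k\ge-\frac1{ek},
\]
which completes the proof.
\end{proof}

We next show that the loss of \textsc{Average} is of second order.

\begin{lemma}\label{lem:average}
Let $\kappa,\delta>0$. Suppose that there are at most $N$ clusters and that $\ln b_p+\kappa\ln V_p$ varies by $\delta$ in each of them. Then \textsc{Average} preserves $x(y)$, decreases $\Phi(y)$ by at most $(\delta^2/\kappa)\sum_iu_i$, and leaves at most $N$ agents unsettled. The sum is over the agents to which \textsc{Average} is applied.
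\end{lemma}

\begin{proof}
Consider a cluster $C$ whose mean has value $\bar V$, and put $d_p=\ln(\bar V/V_p)$. Then $\sum_{p\in C}y_pd_p=0$. By assumption there is $\beta>0$ such that $b_p=\beta e^{\kappa d_p+\sigma_p}$ with $0\le\sigma_p\le\delta$ for all $p\in C$. Therefore
\[
\sum_{p\in C}y_pb_pd_p=\sum_{p\in C}y_p(b_p-\beta)d_p=\sum_{p\in C}y_pb_p\bigl(1-e^{-\kappa d_p-\sigma_p}\bigr)d_p.
\]
The product $(1-e^{-\kappa d_p-\sigma_p})d_p$ is negative only if $-\sigma_p<\kappa d_p<0$. In that case its first factor is at most $\delta$ and $|d_p|\le\delta/\kappa$. The product is thus always at least $-\delta^2/\kappa$. By (\ref{eq:jensen}), the first step of \textsc{Average} decreases $\Phi$ by at most $(\delta^2/\kappa)\sum_py_pb_p=(\delta^2/\kappa)\sum_iu_i$. It preserves $x(y)$ by the definition of a mean.

The second step does not decrease $\Phi$. It preserves $x(y)$, because the pieces of a cluster are now equal and their total mass is fixed. The linear program has one equation per agent and at most $N$ further equations. At a vertex, at most $N$ agents can therefore have more than one positive variable.
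\end{proof}

\begin{lemma}\label{lem:compress}
Suppose that in the input of \textsc{Compress} all weights are at most $U$, the numbers $\ln u_i$ vary by $O(\sqrt K)$, and the numbers $\kappa\ln V(P)$ vary by $O(\sqrt K)$. If colors are used, suppose also that $\kappa=1$, that there are $O(K^5)$ colors, and that each of $\ln V_p$ and $\ln b_p$ varies by $K^{-4}$ within a color. Then the output $y'$ has the following properties.
\begin{enumerate}
\item[(a)] For each remaining package or non-fluid piece, $\kappa$ times the logarithm of its value has changed by $O(1)$. Each fluid piece is $K^8$-fine.
\item[(b)] Only $O(K^7)$ agents are unsettled.
\item[(c)] We have $x(y')\le x(y)$, $\Phi(y')\ge\Phi(y)-O(U/(\kappa K))$, and $D(y')=O(U/(\kappa K))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In round $k$, Line~\ref{line:delete} changes $\ln V(P)$ by at most $2k^{-8}$. Averaging changes each $\kappa\ln V_p$, and hence each $\kappa\ln V(P)$, by at most $k^{-2}$. Since $k$ is halved from round to round, the total change up to the end of round $k$ is $O(k^{-2})$.

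We claim that a fluid piece kept in round $k$ is $k^8$-fine. Let $V\ge k^{-8}V(P)$ be its value. Its solid summands have grain $k^{-16}V(P)\le V/k^8$. Its fluid summand has value at most $V$ and is $(2k)^8$-fine by induction. Thus the sum has grain $V/k^8$ by Lemma~\ref{lem:pieces}(b), and it stays $k^8$-fine under averaging by Lemma~\ref{lem:pieces}(c).

(b) We count the clusters in round $k$. In Line~\ref{line:cluster}, an uncolored piece satisfies $k^{-16}\le V_p/V(P)\le1$. Over these pieces, both $\kappa\ln V_p$ and $\ln b_p$ therefore vary by $O(\sqrt K+\ln k)=O(\sqrt k)$. They form $O(k^{5/2}\cdot k^{9/2})=O(k^7)$ clusters.

Within a color, $\ln V_p$ stays in its initial interval of length $K^{-4}$, because different colors are never averaged together. By the proof of (a), $\ln b_p$ varies by $O(K^{-4}+k^{-2})$. One color thus gives
\[
O\bigl((1+k^2K^{-4})(k^2+k^4K^{-4})\bigr)=O(k^2+k^6K^{-8})
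\]
clusters. As $k\ge K$, all colors together give $O(k^7)$ clusters. By Lemma~\ref{lem:average}, only $O(k^7)$ agents are unsettled after round $k$.

(c) Only Line~\ref{line:delete} changes $x(y)$, and it decreases it. In round $k$ there are $O(k^7)$ active agents. This follows from $k\ge n'$ in the first round and from the proof of (b) afterwards. By Lemma~\ref{lem:average} with $\delta=k^{-4}$, the round decreases $\Phi$ by at most
\[
O(k^7)\cdot U\cdot(2k^{-8}+k^{-8}/\kappa)=O(U/(\kappa k)).
\]
An agent who becomes inactive in this round has only solid and $k^8$-fine pieces. Such agents contribute $O(k^7)\cdot Uk^{-8}$ to $D(y')$. Summing over $k=K,2K,4K,\dots$ proves (c).
\end{proof}

\subsection{Approximation Performance of \textsc{MainProcedure}}

In the next two lemmas, $y$ is the restriction to one group of a feasible solution of $\mathrm{MILP}(\calt)$.

\begin{lemma}\label{lem:light}
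For a light group with weights in $(U/2,U]$, \textsc{Light} settles $y$ at cost $O(U^{1/8})$.
\end{lemma}

\begin{proof}
Admissibility gives $U|\ln v(S)|=O(1)$, so Lemma~\ref{lem:compress} applies with $\kappa=U$. The decrease of $\Phi$ and the defects of the agents settled by \textsc{Compress} amount to $O(1/K)$. Each of the $O(K^7)$ collapsed agents has one piece, of price at most $U$ and defect at most one. The total cost is $O(1/K+K^7U)=O(U^{1/8})$.
\end{proof}

\begin{lemma}\label{lem:heavy}
For a heavy group with weights in $(U/2,U]$, \textsc{Heavy} settles $y$ at cost $O(U^{-1/22})$.
\end{lemma}

\begin{proof}
Admissibility gives $v(S)=\Theta(U)$. Since $M$ is large, we have $R\ge q$ in H1, and so $q\le v(S)/R\le q+1$. As all utilities are at most one, every part has utility in $[q-1,q+2]$. Step H1 changes neither $x(y)$ nor $\Phi(y)$.

During H2, the values of the pieces stay in $[q-1,q+2]$. Hence the packages have value $\Theta(U)$, the prices are $\Theta(q)$, and $\ln b_p+q\ln V_p$ varies by $O(1)$. Lemma~\ref{lem:average} applies with $\kappa=q$ and $\delta=O(1/N)$. At most $2N$ agents take part in round $N$, so this round loses $O(U/(qN))$. The total loss is $O(Q/q)=O(1/Q)$, and at most $\lceil U/Q\rceil$ agents remain unsettled.

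Let $z$ be the initial plan of the subagents. It has the same content as the packages of the settled agents, and $\Phi(z)=\sum_pb_p\ln V_p$. Its weights and bundle utilities are $\Theta(q)$, so Lemma~\ref{lem:compress} applies. After H3, the subagent of $p$ therefore has a single package of some value $V'_p=\Theta(q)$, and
\[
\sum_pb_p\ln(V'_p/V_p)\ge-O(q/Q^3)=-O(1/Q).
\]
By (\ref{eq:jensen}), the concatenation in H4 decreases $\Phi$ by $O(1/Q)$. It does not increase the content.

It remains to bound the defects. The concatenated packages have value $\Theta(U)$. The price of a piece is thus $\Theta(1)$ times its value, both for its subagent and after the concatenation. By Lemma~\ref{lem:compress}(c), the agents who are not collapsed contribute $O(q/Q^3)=O(1/Q)$ to $D$. By Lemma~\ref{lem:compress}(b), $O(U/Q+Q^{21})$ agents are collapsed. Each of them has one piece of value $\Theta(U)$, which is at least $2$, and so contributes $O(U\cdot U^{-2})$. The total is $O(1/Q+Q^{21}/U)=O(U^{-1/22})$.
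\end{proof}

For the medium group we need the right set of types. Assume that the instance is regular, and fix an optimal allocation $\pi^*$ satisfying (\ref{eq:regular}). All pairs $(i,\pi^*_i)$ are admissible by (\ref{eq:tilde}). Let $\calt^*$ be the set of their types over the medium agents.

\begin{lemma}\label{lem:chain}
We have $|\calt^*|=O(2^{K_0^6}M/\rho)$. If $\calt=\calt^*$, then Step M2 uses $O(K_0^5)$ colors.
\end{lemma}

\begin{proof}
Call a set of points in the plane a \emph{chain} if any two of them are comparable coordinatewise. A chain in a box with sides $O(M)$ meets $O(M/\delta)$ cells of a grid of width $\delta\le1$, because both cell indices are monotone along it.

The points $(\ln u_i,\ln v(\pi^*_i))$ of the medium agents form a chain, since otherwise exchanging two bundles would increase $\Phi$. By (\ref{eq:tilde}), the first two coordinates of the types in $\calt^*$ therefore take $O(M/\rho)$ pairs of values. Multiplying by the number of profiles proves the first claim.

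For $j\in\pi^*_i$, put $b^*_j=u_iv_j/v(\pi^*_i)$. We claim that $v_j>v_{j'}$ implies $b^*_j\ge b^*_{j'}$. This is clear if the two goods have the same owner. Otherwise, by (\ref{eq:jensen}), exchanging them increases $\Phi$ by at least $(b^*_{j'}-b^*_j)\ln(v_j/v_{j'})$, which cannot be positive. Hence the points $(\ln v_j,\ln b^*_j)$ of the large goods of the medium agents form a chain, and it lies in a box with sides $O(M)$.

After M1, every pair has the same type as some pair $(i,\pi^*_i)$. Since $\rho\le K_0^{-4}$, the point $(\ln V_p,\ln b_p)$ of each colored piece is within distance $O(K_0^{-4})$ of this chain. The number of colors is thus $O(MK_0^4)=O(K_0^5)$.
\end{proof}

\begin{lemma}\label{lem:medium}
Let $y$ be the restriction to the medium group of a feasible solution of $\mathrm{MILP}(\calt^*)$. Then \textsc{Medium} settles $y$ at cost $O(1/M)$.
\end{lemma}

\begin{proof}
Step M1 preserves the content. Within a type, $\ln v(S)$ varies by $2\rho$ and $u_i$ varies by $M\rho$. Let $\Delta_c$ be the difference between the largest and the smallest weight in portion $c$. Then
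\[
\E_c[u_i\ln v(S)]\le\lambda_c\sum_iz_{ci}u_i+2\rho\Delta_c.
\]
The pairs were sorted by weight, so the numbers $\Delta_c$ of one type sum to at most $M\rho$. By Birkhoff's theorem, the chosen matching has value at least $\sum_{c,i}z_{ci}u_i\lambda_c$. Hence M1 loses at most $2M\rho^2|\calt^*|$, which is $O(1/M)$ by Lemma~\ref{lem:chain}.

In M2, both $\ln u_i$ and $\ln v(S)$ vary by $O(M)=O(\sqrt{K_0})$. Together with Lemma~\ref{lem:chain}, this verifies the assumptions of Lemma~\ref{lem:compress}. The decrease of $\Phi$ and the defects of the settled agents amount to $O(M/K_0)$, and $O(K_0^7)$ agents remain unsettled.

Consider such an agent $i$ in M3, and let $V$ be the value of her $t$th colored piece. The number $\ln V$ is still in the interval of length $K_0^{-4}$ prescribed by her profile. Applying $e^z\le1+z+z^2$ to $z=\ln V-\E\ln V$ gives
\[
\E V\le(1+K_0^{-8})\exp\E\ln V.
\]
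Let $W$ be the value of her new package when $(x_0,V_0)$ is included. This package has content $\E x(P)$, and $W\ge\E V(P)/(1+K_0^{-8})$. Consequently, $\ln W\ge\E\ln V(P)-K_0^{-8}$.

The means of the colored pieces are solid, so only $(x_0,V_0)$ remains to be examined. The bundles of $i$ after M1 have the same utility up to a constant factor, and her uncolored non-fluid pieces come from goods that are not large. Lemma~\ref{lem:compress}(a) therefore shows that $g=O(K_0^{-8}W)$ and that all her uncolored pieces have grain $g$. By Lemma~\ref{lem:pieces}(b), $(x_0,V_0)$ has grain $g$ as well.

If $V_0<g$, then omitting this piece decreases $\ln W$ by $O(K_0^{-8})$. Otherwise the piece is $\lfloor V_0/g\rfloor$-fine, and its price times its defect is at most $(u_iV_0/W)(2g/V_0)=O(u_iK_0^{-8})$. In total, M3 costs $O(K_0^7\cdot MK_0^{-8})=O(1/M)$.
\end{proof}

\begin{proposition}\label{prop:main}
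On a regular instance, \textsc{MainProcedure} returns an allocation $\pi$ with $\Phi(\pi)\ge\Phi(\pi^*)-O(M^{-1/22})$.
\end{proposition}

\begin{proof}
The allocation $\pi^*$ is feasible for $\mathrm{MILP}(\calt^*)$. By (\ref{eq:tilde}) and $\sum_iu_i\le m^2$, an optimal solution $y$ of this program satisfies $\Phi(y)\ge\Phi(\pi^*)-\rho$. By Lemmas~\ref{lem:light}, \ref{lem:heavy}, and~\ref{lem:medium}, the subroutines together settle $y$ at cost
\[
\sum_{U\le1/M}O(U^{1/8})+O(1/M)+\sum_{U>M}O(U^{-1/22})=O(M^{-1/22}),
\]
where $U$ ranges over the integer powers of two. The resulting plan has content at most $x(y)\le\mathbf1$, so Lemma~\ref{lem:round} completes the proof.
\end{proof}

\subsection{Approximation Performance of \textsc{MaxWeightedNSW}}

We now translate the error in $\Phi$ back to the original instance $I$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $M=\Theta(\ve^{-22})$ so that the error in Proposition~\ref{prop:main} is at most $\ve/2$. Take $(r,\Lambda)$ from Lemma~\ref{lem:pre}, and let $\pi$ be the allocation of $I$ obtained for this pair. Among the allocations that give $\{i\}$ to each $i<r$, the function $\ln f$ equals $(w_r/\Lambda)\Phi$ plus a constant, and one of these allocations is optimal. Hence $\ln f(\pi)\ge\ln\OPT-\ve w_r/(2\Lambda)$. Using $1-e^{-z}\le z$, $\OPT\le2\Lambda v_{\max}$, and $\Lambda\ge1$, we obtain
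\[
\OPT-f(\pi)\le\ve w_{\max}\frac{\OPT}{2\Lambda}\le\ve w_{\max}\min\{v_{\max},\OPT\}.
\]
The running time is given by Proposition~\ref{prop:time}.
\end{proof}

We finish with the two statements on equal weights.

\begin{proof}[Proof of Corollary~\ref{cor:equal}]
Part (a) is Theorem~\ref{thm:main} with $w_{\max}=1/n$. If $n\ge1/\ve$, part (b) follows by applying (a) with error parameter $1$.

Let $n<1/\ve$, and put $\zeta=\ve/(Cn)$ for a large constant $C$. By the preceding proof, it suffices to solve a regular instance within an error $O(n\zeta)$ in $\Phi$. Such an instance has $n'\le n$ agents, all of weight $\Lambda$, and its optimal valuations lie in $[\Lambda/8,8\Lambda]$. So does their average $\mu$, and we skip the pair $(r,\Lambda)$ if this fails.

If $\Lambda\ge1/\zeta$, give each good in turn to a currently poorest agent. All valuations end within $1$ of $\mu$. By $\ln(1+z)\ge z-z^2$, we get $\Phi\ge n'\Lambda\ln\mu-O(n/\Lambda)$, while the optimum is at most $n'\Lambda\ln\mu$.

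If $\Lambda<1/\zeta$, at most $8n/\zeta^2$ goods have utility above $\zeta$. Round their utilities down to multiples of $\zeta^3/(8n)$, which changes each valuation by at most $\zeta$. By dynamic programming over these goods, list all $(n/\zeta)^{O(n)}$ attainable vectors of rounded valuations, each with one assignment. For each agent $i$, also guess the utility $s_i$ of her other goods in $\pi^*$, rounded down to a multiple of $\zeta$. Give her such goods until their utility is at least $s_i-\zeta$. She receives at most $s_i$, so the supply suffices. For the correct choices, each valuation is at least $v(\pi^*_i)-3\zeta$, and the loss in $\Phi$ is $O(n\zeta)$. The number of choices is $(n/\zeta)^{O(n)}=(2/\ve)^{O(1/\ve)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
An instance of \textsc{3-Partition} consists of $3N$ integers strictly between $B/4$ and $B/2$ with sum $NB$, where $B$ is an integer. It is NP-hard to decide whether they can be divided into $N$ sets of sum $B$, even if $B\le\poly(N)$~\cite{GJ}. Take these integers as goods, choose $n>N$, and add $n-N$ goods of utility $B$. Then $v_{\max}=B$, and all $n$ agents can have valuation $B$ exactly when the answer is yes.

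Any other integral vector of valuations with sum $nB$ majorizes $(B+1,B,\dots,B,B-1)$. Its Nash social welfare is thus at most $B(1-B^{-2})^{1/n}\le B-1/(nB)$. An algorithm with error less than $1/(nB)$ therefore decides the instance. For the first claim, take a polynomially bounded $n>\max\{N,B^{2/\eta}\}$. For the second, take $n=N+1$ and $\ve=1/(2B^2)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BKV} S.~Barman, S.~K. Krishnamurthy, and R.~Vaish. Finding fair and efficient allocations. In \emph{Proc.\ EC}, 2018.

\bibitem{BRVW} M.~Buchem, L.~Rohwedder, T.~Vredeveld, and A.~Wiese. Additive approximation schemes for load balancing problems. In \emph{Proc.\ ICALP}, 2021. arXiv:2007.09333.

\bibitem{CKM} I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang. The unreasonable fairness of maximum Nash welfare. \emph{ACM Transactions on Economics and Computation}, 7(3), 2019.

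\bibitem{CISZ} M.~Chakraborty, A.~Igarashi, W.~Suksompong, and Y.~Zick. Weighted envy-freeness in indivisible item allocation. \emph{ACM Transactions on Economics and Computation}, 9(3), 2021.

\bibitem{CTV} L.~Chen, L.~Tao, and J.~Verschae. Tight running times for minimum $\ell_q$-norm load balancing: beyond exponential dependencies on $1/\epsilon$. In \emph{Proc.\ SODA}, 2022. arXiv:2107.06261.

\bibitem{CG} R.~Cole and V.~Gkatzelis. Approximating the Nash social welfare with indivisible items. \emph{SIAM Journal on Computing}, 47(3), 2018.

\bibitem{FHL} Y.~Feng, W.~Hu, and S.~Li. New convex programming technique for Nash social welfare and scheduling. In \emph{Proc.\ ICALP}, 2026. arXiv:2604.24120.

\bibitem{FL} Y.~Feng and S.~Li. A note on approximating weighted Nash social welfare with additive valuations. \emph{TheoretiCS}, 4, 2025. arXiv:2404.15607.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

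\bibitem{GHMV} J.~Garg, E.~Husi\'c, A.~Murhekar, and L.~V\'egh. Tractable fragments of the maximum Nash welfare problem. arXiv:2112.10199, 2021.

\bibitem{IK} A.~Inoue and Y.~Kobayashi. An additive approximation scheme for the Nash social welfare maximization with identical additive valuations. \emph{Journal of the Operations Research Society of Japan}, 68(4):133--150, 2025. arXiv:2201.01419.

\bibitem{Jansen} K.~Jansen. An EPTAS for scheduling jobs on uniform processors: using an MILP relaxation with a constant number of integral variables. \emph{SIAM Journal on Discrete Mathematics}, 24(2), 2010.

\bibitem{JOS} K.~Jansen, F.~Ohnesorge, and B.~Schumacher. A constructive FPT algorithm for integer cone optimization with convex costs. arXiv:2609.31328, 2026.

\bibitem{Kannan} R.~Kannan. Minkowski's convex body theorem and integer programming. \emph{Mathematics of Operations Research}, 12(3):415--440, 1987.

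\bibitem{KK} N.~Karmarkar and R.~M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In \emph{Proc.\ FOCS}, 1982.

\bibitem{Lenstra} H.~W. Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Mathematics of Operations Research}, 8(4):538--548, 1983.

\bibitem{NR} T.~T. Nguyen and J.~Rothe. Minimizing envy and maximizing average Nash social welfare in the allocation of indivisible goods. \emph{Discrete Applied Mathematics}, 179:54--68, 2014.

\bibitem{ST} D.~B. Shmoys and \'E.~Tardos. An approximation algorithm for the generalized assignment problem. \emph{Mathematical Programming}, 62:461--474, 1993.

\end{thebibliography}

\end{document}
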